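\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\Ytld}{\widetilde{Y}}
\newcommand{\Atld}{\widetilde{A}}
\newcommand{\Otld}{\widetilde{\Omega}}
\newcommand{\gQR}{\widetilde{\gamma}_{sn}^{(QR)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Rounding to nearest regularizes mixed precision sketching\\
for ill-conditioned least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

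\begin{abstract}
The $R$-factor of a random sketch of a tall matrix $A$ is an effective
least-squares preconditioner, and the sketch can be formed in a low precision
with unit roundoff $u_s$. Existing guarantees for the computed factor $\Rhat$
require $u_s\kappa_2(A)<1$. We remove this requirement for Gaussian sketches,
provided that the inner products are accumulated and the QR factorization is
computed in a sufficiently higher precision. Instead, we ask that no two columns
of $A$ be nearly parallel. Rounding is to nearest, no shift is added, and no
statistical model of rounding errors is assumed. We prove that, with high
probability, $\Rhat^T\Rhat$ is spectrally equivalent to
$A^TA+u_s^2\diag(A^TA)$ when $A$ is stored in the low precision. Thus
$\|A\Rhat^{-1}\|_2=\mathcal{O}(1)$ and
$\kappa_2(A\Rhat^{-1})=\mathcal{O}(1+u_s\kappa_2(A))$, however large
$\kappa_2(A)$ is. Under an incoherence condition, the Gaussian matrix may itself
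be stored in the low precision. We apply the bounds to FGMRES-based iterative
refinement. Examples show that the conclusion fails for nearly parallel columns,
for low precision accumulation, and for random sign sketches.
\end{abstract}

\section{Introduction}

Consider the least-squares problem
\begin{equation}\label{eq:LS}
  \min_x\|b-Ax\|_2,
\end{equation}
where $A\in\R^{m\times n}$ has full rank and $m\gg n$. The method of Rokhlin and
Tygert \cite{RT}, implemented in Blendenpik \cite{AMT}, draws a random
$s\times m$ matrix $\Omega$, factors $\Omega A=QR$, and uses $R$ as a right
preconditioner. For Gaussian $\Omega$ and $s$ a small multiple of $n$, the matrix
$AR^{-1}$ is well-conditioned with high probability.

Carson and Dau\v{z}ickait\.{e} \cite{CD} analyzed this construction when the
sketch and its factorization are computed with unit roundoffs $u_s$ and $u_{QR}$.
Write the computed sketch as $\Yhat=\Omega A+\Delta_s$. Their main result
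\cite[Theorem 3.1]{CD} bounds the norms and condition numbers of the computed
factor $\Rhat$ and of $A\Rhat^{-1}$, assuming
\begin{equation}\label{eq:old}
  (2\log_2n+4)\,n^{1/2}\,\|(\Omega A)^\dagger\|_2\|\Delta_s\|_2<1
\end{equation}
and a similar condition on $u_{QR}$. In effect this confines the result to
$u_s\kappa_2(A)<1$. Yet in their experiments $\|A\Rhat^{-1}\|_2$ stays at or below
about $2$ far outside this range, while $\kappa_2(A\Rhat^{-1})$ grows like
$u_s\kappa_2(A)$. They point to a regularizing effect of low precision, and leave
open the upper bounds on the inverse factor and on the preconditioned matrix
\cite[Section 3.4]{CD}.

The size of $\Delta_s$ alone cannot give such bounds, because a perturbation of
that size can destroy the rank of the sketch. We therefore study the joint
distribution of the rounding errors. They are deterministic functions of
$\Omega$, but the errors in two columns turn out to be almost uncorrelated unless
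those two columns of $A$ are almost parallel. This remains true when $A$ is
numerically rank deficient. Our contributions are the following.
\begin{itemize}
\item For Gaussian sketches with accurate accumulation and factorization, we
replace \eqref{eq:old} by a condition on the $m\times2$ submatrices of $A$. If $s$
exceeds $n$ by a squared logarithmic factor, then
$\|A\Rhat^{-1}\|_2=\mathcal{O}(1)$, and we determine $\kappa_2(A\Rhat^{-1})$ up
to a constant factor.
\item If the condition holds for the $m\times4$ submatrices, then
$s=\mathcal{O}(n)$ suffices to bound $\|A\Rhat^{-1}\|_2$. For an unrounded
Gaussian matrix and a column-scaled $A$ of large stable rank, the bound tends to
the exact arithmetic value $(1-\sqrt{n/s})^{-1}$.
\item We verify the iterative refinement criterion of \cite{CD} for problems
with $u_s\kappa_2(A)\gg1$.
\end{itemize}
Unlike the theorem in \cite{CD}, ours does not cover every $\Omega$ and every way
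of computing $\Omega A$. We show that it would be false in that generality.

Section~\ref{sec:background} collects tools, and Section~\ref{sec:main} contains
the main theorem. Iterative refinement is treated in Section~\ref{sec:lsir}, the
counterexamples are in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusions} concludes.

\section{Background on sketching and rounding}\label{sec:background}

We write $\|\cdot\|$ for the $2$-norm and $\|X\|_{L^r}=(\E|X|^r)^{1/r}$. The
letters $C$ and $c$ denote positive absolute constants that may change from line
to line.

Let $\fl$ denote rounding to nearest, with ties to even, in a binary format with
unit roundoff $u_s$. As in \cite{CD}, overflow and underflow are excluded. For a
scale $a>0$, the function $f(y)=a^{-1}\fl(ay)$ is odd and nondecreasing. Let
$e(y)=f(y)-y$, and let $h(y)$ be the length of the gap of the scaled
floating-point grid that contains $y$. Then
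\[
  u_s|y|\le h(y)\le2u_s|y|,\qquad |e(y)|\le u_s|y|.
\]
Both $e$ and $e^2-h^2/12$ integrate to zero over every gap. Hence
$P(y)=\int_0^ye$ and $\widetilde P(y)=\int_0^y(e^2-h^2/12)$ vanish on the grid,
and
\begin{equation}\label{eq:primitive}
  |P(y)|\le h(y)^2/8\le u_s^2y^2,\qquad
  |\widetilde P(y)|\le h(y)^3/12\le u_s^3|y|^3.
\end{equation}
The analysis rests on this gain of a factor $u_s$ under integration.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Householder QR applied to $\Yhat\in\R^{s\times n}$ returns $\Rhat$
with $\Yhat+\Delta_H=\bar Q\Rhat$, where $\bar Q$ has orthonormal columns and
$\|(\Delta_H)_j\|\le\gQR\|\Yhat_j\|$ for every column $j$. Here
$\gQR=Csnu_{QR}/(1-Csnu_{QR})$ and $Csnu_{QR}<1$ \cite[Theorem 19.4]{Higham}.
\item[(F2)] If $X_i$ are independent positive semidefinite $d\times d$ matrices
with $\|X_i\|\le\mu$ and $\sum_i\E X_i=pI$, then
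$\frac p2I\preceq\sum_iX_i\preceq2pI$ except with probability at most
$2d\exp(-p/(8\mu))$ \cite[Theorem 1.1]{Tropp}.
\item[(F3)] Let $V\in\R^{s\times d}$ have independent rows $v_i^T/\sqrt s$ with
$\E v_iv_i^T=I$ and $\|v_i\|\le a$. Then
$\bigl|\|Vx\|-\|x\|\bigr|\le ta\|x\|/\sqrt s$ for all $x$, except with
probability at most $2d\exp(-ct^2)$ \cite[Theorem 5.41]{Vershynin}.
\item[(F4)] The orthonormal Hermite polynomials satisfy
$\mathcal H_r'=\sqrt r\,\mathcal H_{r-1}$ and
$y\mathcal H_r-\mathcal H_r'=\sqrt{r+1}\,\mathcal H_{r+1}$. Thus, for a standard
Gaussian vector $z$, the adjoint $a^Tz-\partial_a$ of the directional derivative
$\partial_a$ has $L^2$ operator norm at most $\sqrt{r+1}\,\|a\|$ on polynomials
of degree at most $r$. If $y,y'$ are jointly Gaussian standard normal variables
with correlation $\rho$, then $\E\mathcal H_r(y)\mathcal H_{r'}(y')$ is $\rho^r$
for $r=r'$ and is zero otherwise.
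\end{enumerate}

For $s=\mathcal{O}(n)$ we also need the next lemma. Its first bound is known
\cite{Oliveira,Yaskov}. The proof is the barrier method of \cite{SV,Yaskov}, with
backward moves of the barrier as in \cite{CT}. We include it to have the precise
form that we use.

\begin{lemma}\label{lem:barrier}
Let $w_1,\dots,w_s$ be independent copies of $w\in\R^n$, where $\E ww^T=I$ and
$\E(x^Tw)^4\le K\|x\|^4$ for all $x$. Let $\varphi=\sqrt{n/s}<1$. With
probability at least $1-\delta$,
\[
  \lambda_{\min}\Bigl(\frac1s\sum_iw_iw_i^T\Bigr)
  \ge1-4K\varphi-\sqrt{2K\log(1/\delta)/s}.
\]
If also $\Var(w^THw)\le K'\|H\|_F^2$ for all symmetric $H$, with $K'\ge1$, then
$1-4K\varphi$ may be replaced by $(1-\varphi)^2-3K(1-\varphi)^{-1}(K'/s)^{1/3}$.
\end{lemma}

\begin{proof}
Fix $\phi,\psi>0$. We add the matrices $w_iw_i^T$ one at a time to a sum $S$, and
maintain $\ell<\lambda_{\min}(S)$ so that the trace of $M=(S-\ell I)^{-1}$ never
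increases. Initially $S=0$ and $\ell=-n/\phi$, so $\tr M=\phi$.

Before each addition, lower $\ell$ by the least amount that gives
$\|M\|_F\le\psi$. Since $\frac{d}{d\ell}\tr M=\|M\|_F^2$, these moves have total
length at most $\phi/\psi^2$. For the new vector $w$, set
\[
  q_1=w^TMw,\qquad q_2=\frac{w^TM^2w}{\tr M^2},\qquad
  r=\frac{q_2}{1+q_1},\qquad \Delta=\frac{r}{1+2\psi r}.
\]
We add $ww^T$ and raise $\ell$ by $\Delta$. As $\psi\Delta<1/2$, the matrix
$M'=(S-(\ell+\Delta)I)^{-1}$ satisfies $M\preceq M'\preceq M/(1-\psi\Delta)$, and
it commutes with $M$. By the Sherman--Morrison formula the trace changes by
\[
  \Delta\tr(MM')-\frac{w^TM'^2w}{1+w^TM'w}
  \le\Bigl(\frac{\Delta}{1-\psi\Delta}-(1-\psi\Delta)r\Bigr)\tr M^2\le0,
\]
because $\Delta=(1-2\psi\Delta)r$.

Condition on the past. Then $\E q_2=1$, $\E q_2^2\le K$, $\E q_1\le\phi$, and
$\E q_1^2\le K\phi^2$. From $\Delta\ge r-2\psi r^2$ and the Cauchy--Schwarz
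inequality,
\[
  \E\Delta\ge(1+\E q_1q_2)^{-1}-2K\psi .
\]
Also $0\le\Delta\le q_2$, so $\E\exp(-t\Delta)\le\exp(-t\E\Delta+Kt^2/2)$ for
$t\ge0$. Thus, with probability at least $1-\delta$, the sum of the increments is
at least the sum of their conditional means minus $\sqrt{2Ks\log(1/\delta)}$.

For the first bound take $\phi=\psi=\varphi$ and use $\E q_1q_2\le K\phi$. No
backward move occurs, because $\|M\|_F\le\tr M$. For the second take
$\phi=\varphi/(1-\varphi)$ and $\psi=(s\sqrt{K'})^{-1/3}$, and use
$\E q_1q_2\le\phi+\sqrt{KK'}\psi$. Then $\ell$ starts at $-s\varphi(1-\varphi)$,
each increment has conditional mean at least $1-\varphi-3K(K'/s)^{1/3}$, and the
backward moves total at most $s\phi(K'/s)^{1/3}$. Adding these gives the claim.
\end{proof}

\section{Sketching ill-conditioned matrices in two precisions}\label{sec:main}

We study Algorithm 3.1 of \cite{CD}. Its input is a matrix $A_s$ stored in
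precision $u_s$, which is $A$ itself or the cast $\fl(A)$. The algorithm has two
steps:
\begin{enumerate}
\item form the sketch $\Yhat\approx\Omega A_s$, with the result in precision $u_s$;
\item compute the factor $\Rhat$ of $\Yhat$ by Householder QR in precision $u_{QR}$.
\end{enumerate}
Let $n<s\le m$, and let $G\in\R^{s\times m}$ have independent
$\mathcal N(0,1/s)$ entries. We treat the \emph{exact case} $\Omega=G$ and the
\emph{rounded case} $\Omega=\fl(G)$. We assume that
\begin{equation}\label{eq:model}
  \Yhat=\fl(\Omega A_s+F),\qquad |F|\le\tau|\Omega||A_s|\quad\text{entrywise}.
\end{equation}
The accumulation error $F$ may depend on $\Omega$ in any way. Accumulation with
unit roundoff $u_a$ gives $\tau=mu_a/(1-mu_a)$. In the rounded case, compensated
inner products \cite{ORO} give $\tau=\mathcal{O}(m^2u_s^2)$ using precision $u_s$
alone.

Let $D=\diag(d_1,\dots,d_n)$ hold the column norms of $A_s$, and let
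$B=A_sD^{-1}$. For a set $J$ of indices, $B_J$ is the corresponding column
submatrix. Define
\[
  \sigma^{(k)}=\min_{1\le|J|\le k}\sigma_{\min}(B_J),\qquad
  \mu^{(k)}=\max_{1\le|J|\le k}\max_i\,(B_JB_J^\dagger)_{ii},\qquad
  \varsigma=\max\{u_s,\sigma_{\min}(B)\}.
\]
In particular, $(\sigma^{(2)})^2=1-\max_{j\ne l}|B_j^TB_l|$, so $\sigma^{(2)}$ is
comparable to the smallest angle between the lines spanned by two columns.

\subsection{Computing $R$}

\begin{theorem}\label{th:main}
There are absolute constants $C_0,C_1$ for which the following holds. Let
$k\in\{2,4\}$, $\varepsilon,\delta\in(0,1/2]$, $\varphi=\sqrt{n/s}$, and
$L=\log(s/(\varepsilon\delta))\le s$. In the exact case put $p=1$. In the rounded
case put $p=\bigl(\delta\varepsilon^2/(C_0n\sqrt L)\bigr)^{2/3}$ and assume
$C_0L\mu^{(k)}\le p$. Suppose that
\begin{gather}
  C_0\sqrt n\,u_s\le\varepsilon\,p^{3/2}\sigma^{(k)},\label{eq:a1}\\
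  C_0\,n\,\tau\sqrt m\,(\tau\sqrt m+u_s)\le\delta\varepsilon^2\varsigma^2,\label{eq:a2}\\
  C_0\sqrt n\,\gQR\le\varepsilon\varsigma.\label{eq:a3}
\end{gather}
Then there is a deterministic diagonal matrix $N$, with diagonal entries in
$[u_s/4,u_s]$, such that with probability at least $1-\delta$, for all $x\in\R^n$,
\begin{equation}\label{eq:main}
  \alpha_-\|x\|_*\le\|\Rhat x\|\le\alpha_+\|x\|_*,\qquad
  \text{where}\quad\|x\|_*^2=\|A_sx\|^2+\|NDx\|^2.
\end{equation}
Here $\alpha_+=1+\varepsilon+C_1L\varphi$ and $\alpha_-=1-\varepsilon-\xi$, and one
may take
\begin{enumerate}
\item[(a)] $\xi=C_1L\varphi$, if $k=2$;
\item[(b)] $\xi=C_1\sqrt{(n+L)/s}$, if $k=4$;
\item[(c)] $\xi=\varphi+C_1(1-\varphi)^{-2}\bigl((\|B\|^2/s)^{1/3}+\sqrt{L/s}\bigr)$,
if $k=4$ and $\Omega=G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 and 2 find the covariance of the rounding errors in an idealized sketch
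$\Ytld$. Steps 3 and 4 prove \eqref{eq:main} for $\Ytld$, and Step 5 passes to
$\Rhat$. The constants $C$ do not depend on $C_0$, which is taken large enough at
each use. We call an event \emph{likely} if its probability is at least
$1-\delta/10$. Fewer than ten such events are needed. Put
\[
  \theta=\frac{2\varepsilon}{C_0\sqrt n},\qquad \lambda=\tfrac12p^{3/2}\sigma^{(k)},
\]
so that \eqref{eq:a1} gives $u_s\le\theta\lambda\le\theta$.

\medskip\noindent\emph{Step 1: integration by parts.}
The entries of $\fl(G)$ are discrete, but the very small ones are almost
unchanged by rounding. We use these as a source of smoothness. Let $g^T$ be a row
of $\sqrt s\,G$. Independently for each entry, draw $\chi_i\in\{0,1\}$ with
\[
  \mathbb P(\chi_i=1\mid g_i)=\exp\bigl(g_i^2/2-g_i^2/(2p^2)\bigr).
\]
Then $\mathbb P(\chi_i=1)=p$, and given $\chi_i=1$ we have $g_i=pz_i$ with $z_i$
standard normal. Set $\omega_i=g_i$ if $\chi_i=1$, and
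$\omega_i=\sqrt s\fl(g_i/\sqrt s)$ otherwise. Let $\Otld$ have the independent
rows $\omega^T/\sqrt s$ obtained in this way, and let $\Ytld=\fl(\Otld A_s)$. In
the exact case every $\chi_i$ equals $1$ and $\Otld=\Omega$.

The $\omega_i$ are independent, identically distributed and symmetric, with
variance in $[(1-u_s)^2,(1+u_s)^2]$. Since $|\omega_i|\le2|g_i|$, symmetry gives
$\E\exp(a^T\omega)\le\exp(2\|a\|^2)$. So for unit $a$, the variable $a^T\omega$
is subgaussian with an absolute constant.

Put $y=B^T\omega$. Let $f_j,h_j,P_j,\widetilde P_j$ be the functions of
Section~\ref{sec:background} for the scale $d_j/\sqrt s$, and let $e$ be the
vector with entries $e_j=f_j(y_j)-y_j$. The rows of $\sqrt s\,\Ytld D^{-1}$ are
independent copies of $(y+e)^T$.

Let $X=\diag(\chi_i)$. For $|J|\le k$, let $\mathcal G_J$ be the event
$\frac p2B_J^TB_J\preceq B_J^TXB_J\preceq2pB_J^TB_J$. It always holds in the
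exact case. In the rounded case, (F2) applied to the rows of an orthonormal basis
of the range of $B_J$ gives
\begin{equation}\label{eq:bad}
  \mathbb P(\mathcal G_J^c)\le8\exp(-C_0L/8)\le\min\{\theta^8,\ \delta/(10sn)\}.
\end{equation}

Let $J'\subseteq J$, let $\pi$ be a polynomial in $\omega$ of degree at most two,
and let $\Phi$ be a measurable function of $(y_j)_{j\in J\setminus J'}$. For
$j\in J'$, let $\Psi_j$ be locally Lipschitz. Assume that $\Phi,\Psi_j,\Psi_j'$
grow at most polynomially. We claim that
\begin{equation}\label{eq:ibp}
  \Bigl|\E\Bigl[1_{\mathcal G_J}\,\pi\,\Phi\prod_{j\in J'}\Psi_j'(y_j)\Bigr]\Bigr|
  \le C\lambda^{-|J'|}\,\|\pi\|_{L^2}\,
  \Bigl\|\Phi\prod_{j\in J'}\Psi_j(y_j)\Bigr\|_{L^2}.
\end{equation}
Condition on $\chi$ and on the $\omega_i$ with $\chi_i=0$. Then $y_J$ is a
constant plus $(pXB_J)^Tz$, with $z$ standard Gaussian. On $\mathcal G_J$ we have
$\sigma_{\min}(pXB_J)\ge\lambda$. Hence there are directions $a_j$, $j\in J$, with
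$\|a_j\|\le1/\lambda$, $\partial_{a_j}y_j=1$, and $\partial_{a_j}y_l=0$ for the
other $l\in J$. It follows that
\[
  \Phi\prod_{j\in J'}\Psi_j'(y_j)
  =\Bigl(\prod_{j\in J'}\partial_{a_j}\Bigr)\Bigl[\Phi\prod_{j\in J'}\Psi_j(y_j)\Bigr].
\]
No smoothness of $\Phi$ is needed, as it is constant in these directions. Move
the at most four derivatives onto $\pi$ by (F4). Applying the Cauchy--Schwarz
inequality, first in $z$ and then in the conditioning variables, proves
\eqref{eq:ibp}.

Now take $\Psi_j=P_j$ and use \eqref{eq:primitive}. On $\mathcal G_J^c$ use
H\"older's inequality and $\mathbb P(\mathcal G_J^c)^{1/2}\le\theta^4$. This gives
\begin{equation}\label{eq:moment}
  \Bigl|\E\Bigl[\pi\,\Phi\prod_{j\in J'}e_j\Bigr]\Bigr|
  \le C(\theta u_s)^{|J'|}\,\|\pi\|_{L^4}\|\Phi\|_{L^8}.
\end{equation}

\medskip\noindent\emph{Step 2: the covariance.}
The same argument with $\widetilde P_j$ gives
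$|\E e_j^2-\E h_j(y_j)^2/12|\le C\theta u_s^2$. Since $\E h_j(y_j)^2/12$ lies
between $(1-u_s)^2u_s^2/12$ and $(1+u_s)^2u_s^2/3$, we obtain
$\nu_j:=\|e_j\|_{L^2}\in[u_s/4,u_s]$. Let $N=\diag(\nu_j)$ and $\bar e=N^{-1}e$,
so $|\bar e_j|\le4|y_j|$. Write $B=Q_BR_B$, where $Q_B$ has $n$ orthonormal
columns and $R_B$ may be singular. Define
\[
  v=\begin{bmatrix}Q_B^T\omega\\ \bar e\end{bmatrix},\qquad
  T=\begin{bmatrix}R_B\\ N\end{bmatrix},\qquad \Sigma=\E vv^T.
\]
Then $y+e=T^Tv$ and $\|TDx\|=\|x\|_*$.

The leading block of $\Sigma$ is within $3u_s$ of $I$. By \eqref{eq:moment} with
linear $\pi$, each column $\E[Q_B^T\omega\,\bar e_j]$ of the off-diagonal block
has norm at most $C\theta$. The trailing block has unit diagonal, and
\eqref{eq:moment} with $J=J'=\{j,l\}$ bounds its other entries by $C\theta^2$.
Therefore
\begin{equation}\label{eq:cov}
  \|\Sigma-I\|\le3u_s+C\theta\sqrt n+Cn\theta^2\le\varepsilon/10.
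\end{equation}

\medskip\noindent\emph{Step 3: two-sided concentration.}
Let $V$ have as rows the $s$ copies of $v^T/\sqrt s$, so that $\Ytld=VTD$. Every
coordinate of $v$ is subgaussian with an absolute constant, and thus
$\mathbb P(\|v\|^2>nr)\le4n\exp(-cr)$ and $\E\|v\|^4\le Cn^2$. Replace $v$ by
zero when $\|v\|^2>CnL$, with $C$ large enough. This changes $\Sigma$ by at most
$\varepsilon/10$, by Cauchy--Schwarz, and it is likely that no row of $V$ is
affected. Apply (F3), with $t=C\sqrt L$, to the truncated vector multiplied by the
inverse square root of its second moment matrix. On two likely events we get
\begin{equation}\label{eq:V}
  \bigl|\|Va\|-\|a\|\bigr|\le(\varepsilon/5+CL\varphi)\|a\|
  \qquad\text{for all }a\in\R^{2n}.
\end{equation}
Taking $a=TDx$ proves the upper bound and (a) for $\Ytld$, with $\varepsilon/5$ in
place of $\varepsilon$.

\medskip\noindent\emph{Step 4: the case $k=4$.}
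For symmetric $H$ we claim that
\begin{equation}\label{eq:offdiag}
  \E\Bigl(\sum_{j\ne l}H_{jl}\bar e_j\bar e_l\Bigr)^2
  \le C(1+n\theta^2+n^2\theta^4)\|H\|_F^2\le C\|H\|_F^2.
\end{equation}
Expand the square. Terms whose two index pairs agree as sets contribute at most
$C\|H\|_F^2$. If the pairs share exactly one index $j$, then \eqref{eq:moment}
with $\Phi=\bar e_j^2$ bounds the mixed moment by $C\theta^2$. These terms
contribute at most $C\theta^2\sum_j(\sum_l|H_{jl}|)^2$. Disjoint pairs contribute
at most $C\theta^4(\sum_{j,l}|H_{jl}|)^2$. This proves \eqref{eq:offdiag}.

Take $H=xx^T$ and note that $\|\sum_jx_j^2\bar e_j^2\|_{L^2}\le C\|x\|^2$. We find
$\E(x^T\bar e)^4\le C\|x\|^4$, and hence $\E(a^Tv)^4\le C\|a\|^4$ for all $a$.

In the exact case we also have, for every symmetric $H$ of order $2n$,
\begin{equation}\label{eq:var}
  \Var(v^THv)\le C\|B\|^2\|H\|_F^2.
\end{equation}
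To see this, split $v^THv$ into four parts.
\begin{itemize}
\item The quadratic form in the Gaussian vector $Q_B^T\omega$ has variance at
most $2\|H\|_F^2$.
\item The cross part is $2\sum_j(a_j^T\omega)\bar e_j$ for vectors $a_j$ with
$\sum_j\|a_j\|^2\le\|H\|_F^2$. By \eqref{eq:moment} with
$\pi=(a_j^T\omega)(a_l^T\omega)$, its second moment is at most
$C\sum_j\|a_j\|^2+C\theta^2(\sum_j\|a_j\|)^2\le C\|H\|_F^2$.
\item The off-diagonal form in $\bar e$ is bounded by \eqref{eq:offdiag}.
\item The rest is a linear combination of the $\bar e_j^2$. Each is an even
function of the standard normal variable $y_j$, so (F4) gives
$|\mathrm{Cov}(\bar e_j^2,\bar e_l^2)|\le C(B_j^TB_l)^2$. This covariance matrix
has absolute row sums, and hence norm, at most $C\|B\|^2$.
\end{itemize}

Put $Z=T(T^T\Sigma T)^{-1/2}$ and $w=Z^Tv$. Then $\E ww^T=I$, and $\|Z\|^2\le2$ by
\eqref{eq:cov}. So Lemma~\ref{lem:barrier} applies, with $\delta/10$ for
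$\delta$, with $K=C$, and in the exact case with $K'=C\|B\|^2$. Moreover,
\[
  \|\Ytld x\|^2\ge\lambda_{\min}\Bigl(\frac1s\sum_iw_iw_i^T\Bigr)
  (1-\varepsilon/10)\|x\|_*^2 .
\]
Take square roots, using $\sqrt{\max\{a^2-r,0\}}\ge a-r/a$ for $a>0$, $r\ge0$.
This proves (b) and (c) for $\Ytld$, again with $\varepsilon/5$ in place of
$\varepsilon$.

\medskip\noindent\emph{Step 5: the remaining errors.}
Since $L\le m$, it is likely that all rows of $\sqrt s\,\Omega$ have norm at most
$C\sqrt m$. The entries of $\sqrt s\,FD^{-1}$ are then at most $C\tau\sqrt m$ in
modulus. By \eqref{eq:bad}, it is likely that $\mathcal G_{\{j\}}$ holds for all
$j$ in all rows. In the rounded case, given $\chi$, an entry in column $j$ of
$\sqrt s(\Omega-\Otld)B$ is a sum of independent symmetric terms bounded by
$u_sp\chi_i|B_{ij}z_i|$. On $\mathcal G_{\{j\}}$ it is subgaussian with variance
parameter $2u_s^2p^3$. So, on one more likely event, all these entries are at most
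$Cu_sp^{3/2}\sqrt L$ in modulus. In both cases, the entries of the two matrices
are bounded by $t/2$, where
\[
  t=C\Bigl(\tau\sqrt m+\frac{\delta\varepsilon^2u_s}{C_0n}\Bigr).
\]
By \eqref{eq:a2}, $nt(t+u_s)\le C\delta\varepsilon^2\varsigma^2/C_0$. In
particular $t\le1$.

A perturbation of size $t$ can change the direction of a rounding, but this is
rare. By monotonicity, each entry of $\sqrt s(\Yhat-\Ytld)D^{-1}$ is bounded in
modulus by the corresponding copy of $W_j=f_j(y_j+t)-f_j(y_j-t)$. We have
\[
  0\le W_j\le4t+2u_s|y_j|\le(4t+u_s)(1+y_j^2).
\]
Also $W_j=2t+\Psi'(y_j)$, where $\Psi(y)=P_j(y+t)-P_j(y-t)$ satisfies
$|\Psi(y)|\le2tu_s(|y|+1)$. Thus \eqref{eq:ibp} with $\pi=1+y_j^2$ yields
\begin{equation}\label{eq:flip}
  \E[1_{\mathcal G_{\{j\}}}W_j^2]
  \le(4t+u_s)\,\E[1_{\mathcal G_{\{j\}}}(1+y_j^2)W_j]\le Ct(t+u_s).
\end{equation}
By Markov's inequality, on a further likely event,
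\[
  \|(\Yhat-\Ytld)D^{-1}\|_F^2\le Cnt(t+u_s)/\delta\le C\varepsilon^2\varsigma^2/C_0.
\]

Each $\|\Otld B_j\|^2$ is an average of $s\ge L$ independent squares of subgaussian
variables, so it is likely that $\|\Otld B\|_F\le C\sqrt n$. Then
$\|\Yhat D^{-1}\|_F\le C\sqrt n$, and (F1) and \eqref{eq:a3} give
$\|\Delta_HD^{-1}\|\le C\varepsilon\varsigma/C_0$. Altogether,
\begin{equation}\label{eq:rest}
  \|(\bar Q\Rhat-\Ytld)D^{-1}\|\le\varepsilon\varsigma/8.
\end{equation}
Finally, $\|x\|_*\ge\varsigma\|Dx\|/4$. Hence $\|\Rhat x\|$ and $\|\Ytld x\|$
differ by at most $\varepsilon\|x\|_*/2$, and \eqref{eq:main} follows.
\end{proof}

We can now bound the six quantities that appear in \cite[Theorem 3.1]{CD}.

\begin{cor}\label{cor:six}
Let $A=A_s$ have full rank, and let \eqref{eq:main} hold with $\alpha_->0$. Put
$\beta=\alpha_+/\alpha_-$ and $\zeta=1+u_s\|B^\dagger\|$. Then
$\zeta\le1+u_s\kappa_2(A)$, the factor $\Rhat$ is nonsingular, and
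\begin{align*}
  \|\Rhat\|&\le\alpha_+(1+u_s)\|A\|,\\
  \|\Rhat^{-1}\|&\le\alpha_-^{-1}\min\{\|A^\dagger\|,\ 4u_s^{-1}\|D^{-1}\|\},\\
  \kappa_2(\Rhat)&\le\beta(1+u_s)\min\{\kappa_2(A),\ 4u_s^{-1}\|A\|\|D^{-1}\|\},\\
  \|A\Rhat^{-1}\|&\le\alpha_-^{-1},\\
  \|(A\Rhat^{-1})^\dagger\|&\le\alpha_+\zeta,\\
  \zeta/(6\beta)\le\kappa_2(A\Rhat^{-1})&\le\beta\zeta.
\end{align*}
\end{cor}

\begin{proof}
We have $\|D\|\le\|A\|$ and $B^\dagger=DA^\dagger$. The extreme singular values of
$A\Rhat^{-1}$ are the extreme values of $\|Ax\|/\|\Rhat x\|$. All the upper bounds
therefore follow from
\[
  \max\{\|Ax\|,\ u_s\|Dx\|/4\}\le\|x\|_*\le\|Ax\|+u_s\|Dx\|\le\zeta\|Ax\|.
\]
Taking $x$ to be a coordinate vector gives
$\|A\Rhat^{-1}\|\ge1/(\sqrt2\alpha_+)$. Taking $Dx$ to be a last right singular
vector of $B$ gives
$\|(A\Rhat^{-1})^\dagger\|\ge\alpha_-(1+u_s^2\|B^\dagger\|^2/16)^{1/2}
\ge\alpha_-\zeta/\sqrt{17}$. The product yields the lower bound.
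\end{proof}

\subsection{Comments}

No hypothesis of Theorem~\ref{th:main} needs $\kappa_2(A)$ to be bounded. Since
$\varsigma\ge u_s$, conditions \eqref{eq:a2} and \eqref{eq:a3} hold for every
matrix when
\[
  \tau\le\frac{\delta\varepsilon^2u_s}{2C_0n\sqrt m},\qquad
  \gQR\le\frac{\varepsilon u_s}{C_0\sqrt n}.
\]
This identifies a benefit of taking $u_{QR}\ll u_s$ that the bounds in \cite{CD}
do not show: the factorization then preserves the regularization created by
rounding the sketch. If ordinary accumulation or the factorization is done in
precision $u_s$, then \eqref{eq:a2} or \eqref{eq:a3} becomes a restriction on
$u_s\|B^\dagger\|$ of the usual kind.

Condition \eqref{eq:a1} allows almost all singular values to be arbitrarily small.
By Hoeffding's inequality there are $n$ sign vectors of length
$\mathcal{O}(\log n)$ with pairwise correlations at most $1/4$ in modulus. The
matrix with these columns has rank $\mathcal{O}(\log n)$, while
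$\sigma^{(4)}\ge1/2$ by Gershgorin's theorem. Repeating its rows makes $\mu^{(4)}$
small. Appending a tiny multiple of $I$ then gives full rank with arbitrarily
large condition number.

For fixed $\varepsilon$ and $\delta$, the rounded case asks for
$n^{3/2}u_s\lesssim\sigma^{(k)}$ and $\mu^{(k)}\lesssim n^{-2/3}$, up to
logarithms. For comparison, evenly spread leverage scores are of order $1/m$. We
have not optimized the constants, so the theorem gives no numerical thresholds
for particular formats.

Part (c) is asymptotically sharp. Let $n\to\infty$ with $n/s$ fixed and
$\|B\|^2=o(n)$, and let $\varepsilon,\delta\to0$ slowly. Under the hypotheses of
the theorem,
\[
  \|A\Rhat^{-1}\|\le\frac{1+o(1)}{1-\sqrt{n/s}}
\]
with probability tending to one. This is the limit of $\|AR^{-1}\|$ in exact
arithmetic \cite{BY}. For $s=4n$ it equals $2$, the value observed in \cite{CD},
although we do not claim that those experiments satisfy our hypotheses.

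For $s=\mathcal{O}(n)$, the constant $\alpha_+$ contains a logarithm, but this
affects only the rounding term. Indeed, \eqref{eq:V} applied to the last $n$
columns of $V$, \eqref{eq:rest}, and $\|(\Omega-\Otld)B\|_F\le t\sqrt n$ give
$\|(\bar Q\Rhat-\Omega A_s)D^{-1}\|\le\alpha_+u_s+\varepsilon\varsigma$. Thus,
for $A=A_s$ and on the events used in the proof,
\[
  \|(A\Rhat^{-1})^\dagger\|\le\|(AR^{-1})^\dagger\|+\varepsilon+2\alpha_+u_s\|B^\dagger\|.
\]

In the exact case with $k=2$, the dimension can be removed from \eqref{eq:a1}.
Note that $1\le\|B\|\le\sqrt n$ and $\|B\|/\sigma^{(2)}\le\kappa_2(B)$.

\begin{prop}\label{prop:free}
If $\Omega=G$ and $k=2$, then Theorem~\ref{th:main} holds with \eqref{eq:a1}
replaced by $C_0u_s\|B\|\le\varepsilon\sigma^{(2)}$.
\end{prop}

\begin{proof}
Repeat the proof with $\theta=2\varepsilon/(C_0\|B\|)$. Only \eqref{eq:cov} needs
a new argument. Expand $P_j=\sum_rp_{j,r}\mathcal H_r$, so that
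$\sum_rp_{j,r}^2\le Cu_s^4$ by \eqref{eq:primitive}. Then
$e_j=\sum_{r\text{ odd}}c_{j,r}\mathcal H_r(y_j)$ with
$c_{j,r}=\sqrt{r+1}\,p_{j,r+1}$. Let $\Gamma=\diag(c_{j,1}/\nu_j)$, which has norm
at most $Cu_s$.

The off-diagonal block of $\Sigma$ is $R_B\Gamma$, of norm at most $Cu_s\|B\|$. In
the trailing block, degree one contributes $\Gamma(B^TB-I)\Gamma$ off the
diagonal. For $j\ne l$ and $\rho=B_j^TB_l$, the higher degrees contribute at most
\[
  Cu_s^2\max_{r\ge3}\,(r+1)|\rho|^r\le\frac{Cu_s^2\rho^2}{1-|\rho|}
  \le\frac{Cu_s^2\rho^2}{(\sigma^{(2)})^2}
\]
in modulus, by (F4). Since $\sum_l(B_j^TB_l)^2\le\|B\|^2$, we conclude that
$\|\Sigma-I\|\le Cu_s\|B\|/\sigma^{(2)}\le\varepsilon/10$.
\end{proof}

\subsection{Previous work}

Uniform precision analyses of the sketched factor appear in \cite{MNTW,EMN,HSBY},
and analyses that followed \cite{CD} include \cite{GI,GCI,BMM}. The guarantees
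known to us for this factor all require numerical full rank in the precision used
to compute it. The size of round-to-nearest errors in sparse sketches is studied
in \cite{JFA}. An explicit shift, as used for Cholesky factors in \cite{HP}, is
another way to handle ill-conditioning. It changes the algorithm and introduces a
parameter.

Boutsikas, Drineas, and Ipsen \cite{BDI} showed that small singular values can
increase in lower precision, under assumptions on singular value gaps. For
stochastic rounding, lower bounds on the smallest singular value are proved in
\cite{DBMID,MYD}, and the diagonal term added to the Gram matrix is analyzed in
\cite{MHC}. There the errors are independent by construction, which is not so for
rounding to nearest.

The idea that fine quantization of a smooth distribution produces nearly white
errors is classical \cite{SS}. The closest antecedent of Step 2 is the work of
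Jimenez, Wang, and Wang \cite{JWW}. It treats asymptotic independence, and
pairwise independence, of the errors in frame coefficients as the step of a
uniform quantizer tends to zero. The mechanism in Proposition~\ref{prop:free},
where high-degree terms act as a ridge, is familiar from kernel methods
\cite{GMMM}. What we add is a quantitative spectral bound for floating-point
grids, with nearly $n$ samples, a discrete sketching matrix, and worst-case
accumulation errors.

\subsection{Casting $A$ to low precision}

Now let $A_s=\fl(A)=A+E$. Theorem~\ref{th:main} does not require $A_s$ to have
full rank, in contrast to \cite[Corollary 3.2]{CD}. Put $\eta=\|ED^{-1}\|/u_s$.
Since $|E|\le u_s|A_s|$, we have $\eta\le\sqrt n$.

\begin{cor}
If \eqref{eq:main} holds with $\alpha_->0$, then
\[
  \|A\Rhat^{-1}\|\le\frac{1+4\eta u_s/\varsigma}{\alpha_-}\le\frac{1+4\eta}{\alpha_-},
  \qquad
  \|(A\Rhat^{-1})^\dagger\|\le\alpha_+\bigl(1+2(1+\eta)u_s\kappa_2(A)\bigr).
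\]
\end{cor}

\begin{proof}
For the first bound use $\|Ax\|\le\|A_sx\|+\eta u_s\|Dx\|$ and
$\|Dx\|\le4\|x\|_*/\varsigma$. For the second use
$\|x\|_*\le\|Ax\|+(1+\eta)u_s\|Dx\|$ and $\|D\|\le2\|A\|$.
\end{proof}

Section 3.4 of \cite{CD} also asks about the effect of the cast alone. It seeks
bounds on $\|(\Omega A_s)^\dagger\|$ and $\|AR_s^{-1}\|$, where
$\Omega A_s=Q_sR_s$ exactly, and suggests a dependence on $n/m$. No bound holds
for all $A$, since casting can lower the rank. We obtain one when the rows of $A$
are independent Gaussian vectors, whose covariance may be arbitrarily
ill-conditioned.

\begin{cor}
Let $A=GM$, where $G\in\R^{m\times m}$ has independent $\mathcal N(0,1/m)$ entries
and $M\in\R^{m\times n}$ is fixed. Suppose that $M$, in the role of $A_s$,
satisfies the hypotheses of Theorem~\ref{th:main} in the exact case, with $s=m$,
$\tau=u_{QR}=0$, and $\alpha_->0$. With probability at least $1-2\delta$, the cast
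$A_s=\fl(A)$ has the following property. For every $\Omega$ and $\epsilon_0<1$
such that $\|\Omega A_sx\|^2\ge(1-\epsilon_0)\|A_sx\|^2$ for all $x$,
\[
  \|AR_s^{-1}\|\le\frac{1+\sqrt{n/m}+\sqrt{2L/m}}{\alpha_-\sqrt{1-\epsilon_0}},\qquad
  \|(\Omega A_s)^\dagger\|\le\frac{4}{\alpha_-\sqrt{1-\epsilon_0}\;u_s\min_j\|M_j\|}.
\]
\end{cor}

\begin{proof}
The proof of Theorem~\ref{th:main} does not use that the input has floating-point
entries. Applied to $M$, it gives
$\|\fl(GM)x\|\ge\alpha_-\max\{\|Mx\|,\ \tfrac14u_s\min_j\|M_j\|\,\|x\|\}$. The
standard Gaussian norm bound \cite[Corollary 5.35]{Vershynin} gives
$\|Ax\|\le(1+\sqrt{n/m}+\sqrt{2L/m})\|Mx\|$ for all $x$, except with probability
at most $2\exp(-L)\le\delta$. Combine these with $\|R_sx\|=\|\Omega A_sx\|$.
\end{proof}

\section{Sketch-and-precondition iterative refinement}\label{sec:lsir}

The refinement scheme of \cite{CD} for \eqref{eq:LS} runs in a working precision
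with unit roundoff $u$. It applies FGMRES to the augmented system, with the
preconditioner $M_R=M_L^T=\diag(I,\Rhat)$ and the preconditioned matrix
\[
  \mathcal K_\alpha=M_L^{-1}\begin{bmatrix}\alpha I&A\\A^T&0\end{bmatrix}M_R^{-1}
  =\begin{bmatrix}\alpha I&A\Rhat^{-1}\\ \Rhat^{-T}A^T&0\end{bmatrix}.
\]
Here $\alpha=1$ means no scaling. Assume that FGMRES attains a backward error of
order $u$, in the sense of \cite[(4.8)]{CD}. The first-order analysis there shows
that the forward error of the augmented system reaches its limiting accuracy if
\begin{equation}\label{eq:criterion}
  u\,\kappa_2(M_R)\,\kappa_2(\mathcal K_\alpha)\quad\text{is sufficiently small};
\end{equation}
see \cite[(4.9)]{CD}. We bound this product without assuming $u_s\kappa_2(A)<1$.

Let $A=A_s$ have column norms in $[1/2,1]$, which exact scaling by powers of two
achieves. Suppose that \eqref{eq:main} holds with $\alpha_-\ge1/2$ and
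$\alpha_+\le2$. Theorem~\ref{th:main}(a) provides this for $\varepsilon=1/4$ and
$s\ge16C_1^2nL^2$. Since $\|A^\dagger\|/2\le\|B^\dagger\|\le\|A^\dagger\|$,
Corollary~\ref{cor:six} gives
\[
  \kappa_2(M_R)=\max\{1,\|\Rhat\|\}\max\{1,\|\Rhat^{-1}\|\}
  \le C\|A\|\min\{\|A^\dagger\|,u_s^{-1}\}\le C\kappa_2(A)/\zeta.
\]
It also places the singular values $\sigma_i$ of $A\Rhat^{-1}$ in
$[1/(2\zeta),2]$. The eigenvalues of $\mathcal K_\alpha$ are $\alpha$ and
$(\alpha\pm(\alpha^2+4\sigma_i^2)^{1/2})/2$ \cite{Bjorck}. For $0<\alpha\le1$,
their moduli lie between $\min\{\alpha,\sigma_n^2/(\alpha+\sigma_n)\}$ and $3$. So
$\kappa_2(\mathcal K_1)\le C\zeta^2$ and
$\kappa_2(\mathcal K_{1/\zeta})\le C\zeta$. We have proved the following.

\begin{theorem}
Let $A=A_s$ have full rank and column norms in $[1/2,1]$, and let \eqref{eq:main}
hold with $\alpha_-\ge1/2$ and $\alpha_+\le2$. Then
\[
  \kappa_2(M_R)\kappa_2(\mathcal K_1)\le C\kappa_2(A)\bigl(1+u_s\kappa_2(A)\bigr),\qquad
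  \kappa_2(M_R)\kappa_2(\mathcal K_{1/\zeta})\le C\kappa_2(A).
\]
\end{theorem}

For $u\le u_s$, criterion \eqref{eq:criterion} thus holds for $\kappa_2(A)$ up to
order $(uu_s)^{-1/2}$ without scaling, and up to order $u^{-1}$ with scaling. The
range covered in \cite{CD} ends at $u_s^{-1}$. The convergence conclusion retains
the assumption on FGMRES made there, and it does not bound the number of inner
iterations. With scaling, the refined vector consists of $(b-Ax)/\alpha$ and $x$.

\section{Examples}\label{sec:examples}

Three examples show why restrictions on the columns, the accumulation, and the
sketch are needed. In each, $s$ is fixed, $\vartheta\le1/2$ is a power of two, and
$A=A_s$ is padded with zero rows.

\emph{Nearly parallel columns.} Let
$A=\left[\begin{smallmatrix}1&1\\0&\vartheta\end{smallmatrix}\right]$, $\Omega=G$,
and $\tau=0$. Then $\sigma^{(2)}$ is of order $\vartheta$ and $\|B\|\le\sqrt2$.
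Condition on the second column of $G$ and apply the estimate \eqref{eq:flip} to
the first; for $t>1$ that estimate follows directly from
$W_j\le4t+2u_s|y_j|$. We get
\[
  \E\|\Yhat\,[1,-1]^T\|^2\le C\vartheta(\vartheta+u_s).
\]
On the other hand, $\|[1,-1]^T\|_*\ge u_s/4$. So for fixed $\alpha_->0$ and exact
QR, the lower bound in \eqref{eq:main} fails with probability tending to one as
$\vartheta/u_s\to0$. On this family, the condition in
Proposition~\ref{prop:free} is sharp up to a constant factor.

\emph{Accumulation in precision $u_s$.} Let $\Omega=G$ and
\[
  A=\begin{bmatrix}1&1&1\\ \vartheta&-\vartheta&0\\0&0&u_s^2\end{bmatrix}.
\]
This matrix has full rank and $\sigma^{(2)}\ge\vartheta/2$, so \eqref{eq:a1} holds
with $k=2$ once $u_s/\vartheta$ is small. Suppose that every product and every sum
is rounded to precision $u_s$. Row $i$ of $\Yhat$ is then
\[
  [\,\fl(a+a'),\ \fl(a-a'),\ \fl(a+a'')\,],
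\]
where $a=\fl(G_{i1})$, $a'=\vartheta\fl(G_{i2})$, and $a''=u_s^2\fl(G_{i3})$. As
$\vartheta,u_s\to0$, with probability tending to one, in every row
$\fl(a+a'')=a$ and the numbers $a\pm a'$ have the same sign and exponent as $a$.
Rounding on a uniform grid with ties to even commutes with reflection about a grid
point. Hence $\fl(a+a')+\fl(a-a')=2a$, and $\Yhat\,[1,1,-2]^T=0$. The sketch is
rank deficient, so \eqref{eq:a2} cannot be dropped.

\emph{Sign sketches.} Keep this $A$, with $\vartheta\ge2u_s$. Let $s$ be a power of
four, let $\Omega$ have entries $\pm s^{-1/2}$, and let $\tau=0$. The first two
columns of $\Omega A$ are exactly representable, and the term $u_s^2$ in the third
is rounded away. Again $\Yhat\,[1,1,-2]^T=0$, now for every choice of signs. The
subspace embedding property alone therefore does not imply \eqref{eq:main}.

\section{Conclusions}\label{sec:conclusions}

When a Gaussian sketch is accumulated accurately and rounded to nearest, the
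rounding acts as a ridge term of order $u_s^2\diag(A_s^TA_s)$. This needs only
separation between pairs of columns, together with incoherence if the sketching
matrix is rounded too. For a matrix stored in precision $u_s$, an accurate
factorization of the sketch then keeps $\|A\Rhat^{-1}\|$ bounded, and
$\kappa_2(A\Rhat^{-1})$ has order $1+u_s\|B^\dagger\|$. In this setting the
restriction $u_s\kappa_2(A)<1$ is removed from both the preconditioner bounds and
the refinement criterion of \cite{CD}.

Two questions remain open. We do not know whether pairwise separation alone bounds
$\|A\Rhat^{-1}\|$ by a constant when $s=\mathcal{O}(n)$. We also do not know which
further conditions on $A$ give regularization under ordinary summation in
precision $u_s$; Section~\ref{sec:examples} shows that some are needed.

\end{document}
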